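# How many Oracle slacks are needed: An exact threshold and the cost of non-interactive teaching

Claude

*Autonomous unpublished manuscript*

**Keywords:** Privileged information, Oracle SVM, Learning with teacher, Rate of convergence, Lower bounds

## Abstract

Vapnik and Vashist (2009) showed that the rate of convergence of linear classification improves from $1/\sqrt\ell$ to nearly $1/\ell$ when a teacher reveals the slack of the best hyperplane on all $\ell$ training examples. They also proposed annotating only a part of the data. This paper studies how far the number of slack values can be reduced. We consider hyperplanes with $h\ge2$ parameters, exact slacks, a budget of questions that is never exceeded, and the minimax expected excess error.

If the learner asks its questions one at a time and may output any rule, the threshold for improving the classical rate is exactly $2h-1$. For fixed $h$, the rate has order $1/\sqrt\ell$ with $2h-2$ questions, is $o(1/\sqrt\ell)$ with $2h-1$, and has order $1/\ell$ with $2h$. With $100h$ questions it is $h/\ell$ up to absolute constants, which cannot be improved even when all slacks are known.

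If the questions are asked in one batch, the rate $1/\ell$ requires at least $h^{3/2}/30$ of them, and $h(h+3)/2$ suffice. If in addition the rule must be a hyperplane and $h\ge4$, this rate requires annotating a constant fraction of the data.

## 1. Introduction: How much must the teacher say?

The theory of learning using privileged information begins with an ideal teacher, the Oracle, who knows the best hyperplane and reports its slack on every training example. Vapnik and Vashist (2009, Proposition 1) proved that the resulting Oracle SVM has excess error $O(h\ln(\ell/h)/\ell)$. In their Section 4.2 they extended the SVM+ method to data of which only a part is annotated, without giving a rate. Since a teacher's comments usually cost much more than labels, it is natural to ask how small this part can be.

Formally, let $x\in\mathbb R^{h-1}$ with $h\ge2$, and put $z=(x,1)$. The linear rules
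$$f_w(x)=\operatorname{sgn}(w,z),\qquad \operatorname{sgn}0=1,$$
have VC dimension $h$. A *problem* consists of a distribution $P$ of examples $(x,y)$, $y\in\{-1,1\}$, and a vector $w_0$, of any norm, that minimizes the error $R(f_w)=P\{f_w(x)\ne y\}$.

The learner sees $\ell$ independent examples. It may ask for the slack
$$\xi_i^0=[1-y_i(w_0,z_i)]_+$$
of at most $m$ of them, and then it outputs a rule $g$. It may use randomness, but the bound $m$ holds on every run. Its *loss* is $\mathbb E R(g)-R(f_{w_0})$.

Let $\Delta(\ell,m)$ be the infimum over learners of the supremum of the loss over problems. The subscript "lin" indicates that $g$ must be a linear rule. The superscript "b" indicates that all questions are chosen in one batch, after seeing the sample and before hearing any answer. For $\ell\ge h$ and any $m$, all four quantities lie between
$$\frac{h-1}{2e(\ell+1)}\qquad\text{and}\qquad A\sqrt{\frac h\ell},\tag{1}$$
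where $A$ is an absolute constant.

The upper bound is attained by empirical risk minimization (Devroye & Lugosi, 2001). The lower bound is the classical one for the separable case (Devroye, Györfi, & Lugosi, 1996). Label $h$ affinely independent points at random, give $h-1$ of them mass $1/(\ell+1)$ each, and scale $w_0$ so that all slacks vanish.

Our results are summarized in Table 1.

**Table 1.** The number of questions needed for loss $O(1/\ell)$ when $h$ is fixed.

| | Any rule | Linear rule |
|---|---|---|
| One question at a time | $2h-1$ or $2h$ | between $2h-1$ and $h(h+3)/2$ |
| One batch | between $h^{3/2}/30$ and $h(h+3)/2$ | of order $\ell$, for $h\ge4$ |

In the upper left case we prove more. The rate $1/\sqrt\ell$ can be improved if and only if $m\ge2h-1$, and $100h$ questions attain the lower bound in (1) up to an absolute constant. The lower right case contains every method that first collects slacks on a chosen part of the data and then fits a hyperplane.

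The theory of privileged information was developed further by Pechyony and Vapnik (2010) and Vapnik and Izmailov (2015). Sharoni and Sabato (2023) found limits on the capacity of useful correcting functions, and Bokov, Schmitt, Dunjko, and Wang (2026) gave a PAC-Bayesian analysis. To our knowledge, the existing guarantees of a fast rate require privileged information on all training examples, and the necessary number of slacks has not been studied.

Active learning has considered other kinds of questions, such as requests for mistakes (Balcan & Hanneke, 2012), labels of differing quality (Zhang & Chaudhuri, 2015), and comparisons (Kane, Lovett, Moran, & Zhang, 2017). There the aim is to save labels. Here all labels are given, and the aim is an accuracy that they alone cannot provide.

## 2. How the answers of the Oracle can be used

### 2.1. The key observation: A positive slack is a linear equation

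A zero slack says only that $y(w_0,z)\ge1$. A positive slack reveals the value $(w_0,z)$.

Let $V$ be the span of the vectors on which positive slacks have been reported, and let
$$F=\{w:(w,v)=(w_0,v)\text{ for all }v\in V\}.$$
The learner knows the *state* $(V,F)$, and hence knows $f_{w_0}$ on $V$. Call a vector or an example *open* if $z\notin V$. Let $\pi$ be the orthogonal projection onto $V^\perp$.

All our learners follow one scheme. For every state we specify, independently of the sample, certain finite sets of open examples called *probes*. Each probe has a questioning procedure that obtains a positive slack for every $w_0\in F$. The resulting state depends only on the old state, the probe, and $w_0$.

**Step 1.** Start with $V=\{0\}$. Order all finite sets of examples by size and then lexicographically.

**Step 2.** While the sample contains a probe for the current state, question the first such probe and update the state. This happens at most $h$ times.

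**Step 3.** Use $f_{w_0}$ on $V$. Outside $V$ use a *finishing rule*, constructed from the state and the open training examples.

Say that the finishing rule has *defect* at most $D$ if the following holds for every state, every $w_0\in F$, and every list of open examples containing no probe. At most $D$ members of the list are classified correctly by $f_{w_0}$ but incorrectly by the rule constructed from the rest of the list.

**Lemma 1.** *If the probes used in any run have total size at most $K$, and the defect is at most $D$, then the loss is at most $(K+D)/(\ell+1)$.*

*Proof.* The loss is at most the probability that $g$ errs on a test example on which $f_{w_0}$ is correct. Run Step 2 on all $\ell+1$ examples. Deleting an example does not change the sequence of states if that example belongs to no used probe or occurs more than once. This excludes at most $K$ examples.

Each of the other examples is therefore tested in the same final state. Those in $V$ contribute nothing, and the open ones contribute at most $D$ mistakes of the stated kind. The result follows by exchangeability. ∎

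This is the leave-one-out argument for support vectors (Vapnik, 1998), in the form used for stable compression by Bousquet, Hanneke, Moran, and Zhivotovskiy (2020).

### 2.2. Two finishing rules

The first finishing rule is a hard-margin SVM.

**Proposition 1.** *For $m\ge h(h+3)/2$,*
$$\Delta_{\rm lin}(\ell,m)\le\frac{h(h+5)}{2(\ell+1)}.$$

*Proof.* Let $k=\dim F$. A probe is a set of at most $k+1$ open examples whose constraints $y(w,z)\ge1$ have no common solution in $F$. Ask about all of them. At least one slack is positive, so $k$ decreases. Both $K$ and the number of questions are at most $\sum_{k=1}^h(k+1)=h(h+3)/2$.

When no probe remains, Helly's theorem shows that some $w\in F$ satisfies all open constraints. Output the one of least norm. By the optimality conditions and Carathéodory's theorem, it is determined by at most $h$ constraints. Thus $D\le h$, and Lemma 1 applies. ∎

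To ask fewer questions, we must stop before the open examples become separable. We use the theorem of Haussler, Littlestone, and Warmuth (1994): if a family of labelings of a finite set has VC dimension at most $D$, then the graph joining labelings that differ at one point has an orientation with all out-degrees at most $D$. We apply it as Alon, Hanneke, Holzman, and Moran (2021) do for partial concepts.

Call $\{(z,1),(z,-1)\}$ a *contradictory pair*. At least one of its slacks is positive, so an open pair increases $\dim V$ by one at the cost of two questions.

**Lemma 2.** *Suppose that open contradictory pairs are probes, and that every set of more than $D$ open vectors has a labeling containing a probe. Then there is a finishing rule with defect at most $D$.*

*Proof.* If the test vector occurs in the training list, repeat its label. Otherwise let $U$ consist of the open training vectors and the test vector. The probe-free labelings of $U$ have VC dimension at most $D$, since subsets of probe-free sets are probe-free. Orient their graph in a way that depends only on the state and $U$.

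If exactly one probe-free labeling extends the training labels, predict with it. If two do, predict with the head of their edge. If none does, predict $1$.

In a probe-free list, repeated vectors have equal labels and cause no mistakes. Every other mistake corresponds to a different edge leaving the true labeling. ∎

## 3. Three systems of probes

### 3.1. Two questions for each dimension

Fix a state. A sequence $z_1,\dots,z_N$ of distinct open vectors is a *chain* of rank $r\ge1$ and sign $s\in\{-1,1\}$ if:

(i) the vectors $\pi z_i$ span a space of dimension $r$, and any $r$ of them are independent;

(ii) there are no $w\in F$ and $i_0<\dots<i_r$ such that $s(-1)^j(w,z_{i_j})>0$ for all $j$.

**Lemma 3.** *For every $N>h$ there is a number $D(h,N)$ such that, in any state, every set of more than $D(h,N)$ open vectors contains a chain of length $N$.*

*Proof.* We order the vectors and apply Ramsey's theorem repeatedly, following Erdős and Szekeres (1935).

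First, for each size up to $h+1$, color subsets according to whether their projections are independent. On a long homogeneous subsequence, let $r$ be the largest size for which they are. Then (i) holds.

Next, color the $r$-subsets by the sign of their determinant in a fixed basis of the common span. On a homogeneous subsequence, Cramer's rule gives for any $i_0<\dots<i_r$ numbers $\lambda_j>0$ such that $\sum_j(-1)^j\lambda_j\pi z_{i_j}=0$. Hence $\sum_j(-1)^j\lambda_jz_{i_j}\in V$, and the number
$$\sum_{j=0}^r(-1)^j\lambda_j(w,z_{i_j})\tag{2}$$
is the same for all $w\in F$.

Finally, color the $(r+1)$-subsets according to whether (2) is positive, and pass to a homogeneous subsequence. Put $s=-1$ if it is positive and $s=1$ otherwise. Then $s$ times (2) is never positive, which proves (ii). ∎

**Proposition 2.** *For every $h\ge2$ there is a constant $C_h$ such that $\Delta(\ell,2h)\le C_h/\ell$. Moreover,*
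$$\lim_{\ell\to\infty}\sqrt\ell\,\Delta(\ell,2h-1)=0.$$

*Proof.* Fix an integer $M\ge1$. The probes are the open contradictory pairs and the chains of length $4hM$ with labels $y_i=(-1)^i$. If a set is such a chain in several ways, fix one of them.

To question a chain, cut it into $M$ consecutive blocks, each made of $2h$ consecutive pairs, and choose a block uniformly at random. Put $\sigma=s$ and go through the pairs of this block in order. In each pair ask about the example with label $\sigma$, and reverse $\sigma$ whenever the slack is zero. Stop after $r$ positive slacks.

On the examples with zero slack, the signs of $(w_0,z)$ are $s,-s,s,\dots$. By (ii) there are at most $r$ such examples, so the procedure stops within $2r$ questions. By (i), the new space is the span of $V$ and the whole chain, whichever block was chosen. Its dimension has increased by $r$.

The whole run therefore uses at most $2h$ questions. Lemmas 1–3 apply with $K=4h^2M$ and $D=D(h,4hM)$. Taking $M=1$ proves the first assertion.

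To save a question, declare that states with $\dim V=h-1$ have no probes, and finish them as follows. Write $F=\{\bar w+tv:t\in\mathbb R\}$, with $w_0$ corresponding to $t_0$. On an open example, $y_i(w,z_i)$ is a strictly monotone affine function of $t$ with a root $t_i$. Among the examples on which it increases, ask about one with the largest root $T$. If there are none, put $T=-\infty$.

A positive slack determines $w_0$, and we output $f_{w_0}$. Otherwise $t_0>T$, and we use the pointwise limit of $f_{\bar w+tv}$ as $t\downarrow T$. This rule is correct on every decreasing example on which $f_{w_0}$ is correct, and on every increasing example with root at most $T$. A left-out example thus contributes to the defect only if it is increasing and its root strictly exceeds all other increasing roots. The defect is at most one, so the loss is still at most $C_{h,M}/\ell$.

The modified learner needs a $2h$-th question only if its last probe is a chain of rank $r\ge2$ that makes $V=\mathbb R^h$ and yields $r$ zero slacks. In that case $(w_0,z)$ takes both positive and negative values on the chosen block. By (ii), at most $r$ blocks have this property. Given the sample, the event has probability at most $h/M$.

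When it occurs, omit the last question and output an empirical risk minimizer in place of $f_{w_0}$. Its excess error is nonnegative, so (1) gives
$$\Delta(\ell,2h-1)\le\frac{C_{h,M}}\ell+\frac hM A\sqrt{\frac h\ell}.$$
Multiply by $\sqrt\ell$, let $\ell\to\infty$, and then let $M\to\infty$. ∎

### 3.2. The optimal dependence on the dimension

The constant supplied by Ramsey's theorem is very large. A constant factor in the number of questions removes this loss.

**Proposition 3.** *For all $h\ge2$ and $\ell\ge1$,*
$$\Delta(\ell,100h)\le\frac{110h}{\ell+1}.$$

*Proof.* Write $\operatorname{rk}S$ for the dimension of the span of the projections of the vectors in $S$. A nonempty set $S$ of open examples is a probe if
$$\operatorname{rk}\{(z,y)\in S:y(w,z)\le0\}\ge|S|/100\qquad\text{for all }w\in F.$$
This includes open contradictory pairs. Asking about all of $S$ increases $\dim V$ by at least $|S|/100$. Thus both $K$ and the number of questions are at most $100h$. It remains to verify the hypothesis of Lemma 2 with $D=10h$.

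Given more than $10h$ open vectors, choose a minimal nonempty subset $T$ with $|T|\ge10\operatorname{rk}T$, and put $r=\operatorname{rk}T$. Minimality gives
$$|T|=10r,\qquad \operatorname{rk}E\ge|E|/10\quad\text{for all }E\subseteq T.\tag{3}$$

The functions $z\mapsto(w,z)$, $w\in F$, restricted to $T$, form an affine space of dimension $r$. Their signs have VC dimension at most $r$ (Wenocur & Dudley, 1981). By Sauer's lemma they give at most
$$\sum_{i\le r}\binom{10r}{i}\le(10e)^r$$
labelings. The same number bounds the size of a Hamming ball of radius $r$.

Since $(10e)^{2r}<2^{10r}$, there is a labeling of $T$ on which every $w\in F$ makes more than $r$ errors. By (3), these errors have rank at least $r/10=|T|/100$. This labeling is a probe. ∎

### 3.3. Asking all questions at once

**Proposition 4.** *For $m\ge h(h+3)/2$, we have $\Delta^{\rm b}(\ell,m)\le C_h/\ell$, where $C_h$ depends only on $h$.*

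*Proof.* Consider sequences of $3h$ open vectors that satisfy (i) for the current $V$, with rank $r$, and are chains for the initial state $(\{0\},\mathbb R^h)$, with rank $r'$. Every sufficiently large set of open vectors contains one: apply the first coloring in Lemma 3 to the current state, and then the whole lemma to the initial state. Since $\mathbb R^h$ is symmetric, condition (ii) for such a sequence holds with both signs.

The probes are the open contradictory pairs and these sequences with alternating labels. In a sequence, ask about the first $2r+r'-1$ examples.

Suppose fewer than $r$ slacks are positive. Deleting one term shortens the longest alternating subsequence by at most two. The examples with zero slack would therefore contain an alternating subsequence of length $r'+1$, contrary to (ii). Hence at least $r$ slacks are positive, and the new space $V'$ is spanned by $V$ and the probe.

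The probes depend only on $V$, and $V'$ does not depend on the answers. All questions can therefore be listed in advance. Since $r'\le\dim V'$, their number is at most
$$2h+\sum_{k=1}^h(k-1)=h(h+3)/2.$$
Lemmas 1 and 2 complete the proof. ∎

## 4. Three examples of hard problems

### 4.1. Background: Two teachers with the same answers

We use a form of Le Cam's two-point method.

**Lemma 4.** *Let $(P_+,w_+)$ and $(P_-,w_-)$ be problems, and let $P_0$ be a distribution equivalent to both, with $\mathbb E_0[dP_0/dP_\pm]\le1+1/\ell$. Suppose that every permitted rule $g$ has excess error at least $\varepsilon G_\pm(g)$ under $P_\pm$, where $0\le G_\pm\le1$ and $G_++G_-\ge1$.*

*Suppose a learner, given a sample from $P_0$, receives the same answers from $w_+$ and $w_-$ with probability at least $\delta$. Then its loss on one of the two problems is at least $\varepsilon\delta^2/(4e)$.*

*Proof.* Let $g_\pm$ be the two outputs for the same sample and internal randomness. They coincide with $P_0$-probability at least $\delta$. Thus for one sign $s$, the variable $G=G_s(g_s)$ satisfies $\mathbb E_0G\ge\delta/2$. With $L=dP_0^\ell/dP_s^\ell$, the Cauchy–Schwarz inequality gives
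$$\delta^2/4\le(\mathbb E_sGL)^2\le\mathbb E_sG\cdot\mathbb E_sL^2\le e\,\mathbb E_sG.\qquad∎$$

We shall twice use the following special case. Let the labels under $P_0$ be fair coins independent of $x$, and suppose that $f_{w_\pm}=\pm1$ on a set $\Sigma$ of probability $q$. Define $P_\pm$ by changing $\mathbb E[y\mid x]$ to $\pm\gamma$ on $\Sigma$, where $\gamma=(\ell+1)^{-1/2}$.

Then $f_{w_\pm}$ is a Bayes rule for $P_\pm$, and $\mathbb E_0[dP_0/dP_\pm]\le(1-\gamma^2)^{-1}=1+1/\ell$. Take $G_\pm(g)=P_0\{g(x)\ne\pm1\mid x\in\Sigma\}$ and $\varepsilon=\gamma q$. The loss is at least
$$\frac{q\,\delta^2}{4e\sqrt{\ell+1}}.\tag{4}$$

A linear change of coordinates preserves the model. We may therefore place the vectors $z$ in any affine hyperplane of $\mathbb R^h$ that misses the origin.

### 4.2. Integer points: Why $2h-2$ questions do not suffice

A learner might hope that $h$ questions suffice to determine $h$ parameters. We construct a teacher who answers $h-1$ independent questions with zero slacks and still leaves $h-1$ independent signs undecided.

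Put $Q=4^h$, and let $\mathcal A$ be the set of nonzero integer vectors in $[-Q,Q]^h$.

**Lemma 5.** *Let $a_1,\dots,a_{h-1},b\in\mathcal A$ be linearly independent. There is a vector $w_*$ such that $(w_*,a_i)=1$ for all $i$, $(w_*,b)\ne0$, and $w_*^\perp$ is spanned by vectors from $\mathcal A$.*

*Proof.* Put $d_i=a_{i+1}-a_1$ for $1\le i\le h-2$. Let $U$ be their span, and let $\theta=\sum_i4^{-i}d_i$.

Round $\theta$ to an integer vector and add the elements of $\{-1,0,1\}^h$. A hyperplane contains at most $3^{h-1}$ of these $3^h$ points. Hence there is an integer vector $p_0$ such that
$$\|p_0-\theta\|_\infty\le3/2,\qquad p_0\notin U+\mathbb Ra_1,\qquad p_0\notin U+\mathbb Rb.$$
The hyperplane $H=U+\mathbb Rp_0$ contains neither $a_1$ nor $b$. Define $w_*$ by $w_*^\perp=H$ and $(w_*,a_1)=1$. It has the first two required properties.

For $1\le j\le h-2$, define the integer vectors $p_j=4p_{j-1}-d_j$. The $h-1$ vectors $p_0,\dots,p_{h-2}$ span $H$, and so are nonzero. By induction,
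$$p_j=4^j(p_0-\theta)+\sum_{i>j}4^{j-i}d_i.$$
Since $\|d_i\|_\infty\le2Q$, we obtain $\|p_j\|_\infty\le\frac32\,4^{h-2}+\frac23Q<Q$. Thus every $p_j$ belongs to $\mathcal A$. ∎

**Proposition 5.** *For every $h\ge2$ there is $c_h>0$ such that, for all $\ell\ge1$,*
$$\Delta(\ell,2h-2)\ge c_h/\sqrt\ell.$$

*Proof.* Choose a linear functional $\lambda$ with $0<|\lambda(a)|<1$ on $\mathcal A$. Associate with $a$ the example
$$z=a/\lambda(a),\qquad y=\operatorname{sgn}\lambda(a).$$
These vectors $z$ form a finite set $Z$ in the hyperplane $\lambda=1$. Since $\mathcal A=-\mathcal A$, both labels occur at every point. Let $P_0$ be uniform on $Z\times\{-1,1\}$.

Fix one representative $a$ for each example. Its slack is $[1-(w,a)/|\lambda(a)|]_+$. This depends on $w$ only through $(w,a)$, and it vanishes when $(w,a)$ is sufficiently close to $1$.

Fix the sample and the learner's randomness. We claim that there are two vectors $w_\pm$ that give the same answers but have opposite nonzero values on some $p\in\mathcal A$.

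As long as the questions span a proper subspace, answer according to the linear functional on their span that equals $1$ on each question independent of its predecessors. If the learner stops during this stage, take a coordinate vector $p$ outside the span and extend the functional in two ways, with $(w_\pm,p)=\pm1$.

Otherwise, there is a first question $b$ that makes the span equal to $\mathbb R^h$. Let $a_1,\dots,a_{h-1}$ be the earlier questions that were independent of their predecessors. Answer $b$ and all later questions according to the vector $w_*$ of Lemma 5. This vector also agrees with all earlier answers.

Apart from the $h-1$ questions $a_i$, the run contains at most $h-1$ questions. Let $W$ be their span. Since $\dim W\le h-1$ and $b\in W\setminus w_*^\perp$, the space $W$ does not contain $w_*^\perp$. By Lemma 5, there is $p\in\mathcal A\cap w_*^\perp$ outside $W$.

Choose $v\perp W$ with $(v,p)\ne0$, and put $w_\pm=w_*\pm\eta v$. For small $\eta>0$, the slacks at the $a_i$ remain zero, and all other answers are unchanged. The values at $p$ are opposite and nonzero. This proves the claim.

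The triple $(w_+,w_-,p)$ can be chosen as a function of the sequence of questions alone. There are finitely many such sequences, say $J_h$. Hence one fixed triple works with probability at least $1/J_h$ over the sample and the learner's randomness. Apply (4) with $\Sigma=\{p/\lambda(p)\}$, $q=1/|Z|$, and $\delta=1/J_h$, interchanging $w_+$ and $w_-$ if necessary. ∎

Propositions 2 and 5 show that $2h-1$ is the exact threshold.

### 4.3. Groups with separate biases: The cost of one batch

In the next example the data form many groups. The groups share a weight vector, but each has its own bias. To learn a bias exactly, the learner must obtain a positive slack inside the corresponding group.

**Proposition 6.** *For $m\ge h\ge2$ there is $c_{h,m}>0$ such that, for all $\ell\ge h$,*
$$\Delta^{\rm b}(\ell,m)\ge c_{h,m}\,\ell^{-1/2-432m^2/h^3}.$$
*Consequently, a fixed batch size $m$ can give the rate $O(1/\ell)$ only if $m\ge h^{3/2}/30$.*

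*Proof.* Put $d=\lceil h/2\rceil$, $n=\lfloor h/2\rfloor$, and $k=\lfloor2m/n\rfloor$. Then $1\le k\le6m/h$. If $k>d/2$, then $m>h^2/24$, so $432m^2/h^3>1/2$ and the bound follows from (1). Assume $k\le d/2$. Below, $c$ and $C$ denote positive constants depending only on $h$ and $m$.

Under $P_0$, let $z=(u,e_j)\in\mathbb R^d\times\mathbb R^n$. Here $u$ is uniform in the unit ball, the group $j$ is uniform, the label is a fair coin, and all three are independent. The last $n$ coordinates of $z$ sum to one.

Some group $j$ receives at most $m/n$ questions in expectation. With probability at least $1/2$, it receives at most $k$.

The probability that $u$ lies within distance $\rho$ of a fixed subspace of dimension at most $k-1$ is at most $C\rho^{d-k+1}$. Put
$$\rho=c\,\ell^{-k/(d-k+1)}\le1,$$
with $c$ sufficiently small. A union bound over at most $\ell^k$ choices shows that, with probability at least $3/4$, every $u_i$ is at distance at least $\rho$ from the span of any $k-1$ or fewer others.

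Suppose both events occur, which has probability at least $1/4$. Let $I$ index the questions in group $j$. The dual basis $u_i^*$ of $(u_i)_{i\in I}$, taken in their span, has norms at most $1/\rho$. Put
$$\tau=\frac\rho{4k},\qquad v=4\tau\sum_{i\in I}y_iu_i^*.$$
Then $\|v\|\le1$ and $y_i(v,u_i)=4\tau$ for $i\in I$. Every vector $\theta$ whose projection onto this span is within $2\tau$ of $v$ satisfies
$$y_i(\theta,u_i)\ge2\tau\qquad\text{for all }i\in I.\tag{5}$$
Such vectors occupy at least a fraction $c\rho^k$ of the ball of radius $2$.

The batch is chosen before any answers are given, so $I$ does not depend on $\theta$. By Fubini's theorem, there is a fixed $\theta$ with $\|\theta\|\le2$ for which (5) holds with probability $\delta\ge c\rho^k$.

Consider $w_\pm=(\theta/\tau,\pm e_j)$. Outside group $j$ they give the same answers. When (5) holds, both give zero slack on all questions in group $j$.

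On the set $\Sigma$ of points in group $j$ with $|(\theta,u)|<\tau$, we have $f_{w_\pm}=\pm1$. This set has probability at least $c\rho$. By (4), the loss is at least $c\rho^{2k+1}/\sqrt\ell$. Finally,
$$\frac{k(2k+1)}{d-k+1}\le\frac{12k^2}{h}\le\frac{432m^2}{h^3}.$$

The rate $O(1/\ell)$ therefore requires $864m^2\ge h^3$. Batch sizes $m<h$ are excluded by Proposition 5. ∎

Thus $2h$ questions asked one at a time give the exponent $1$, whereas $2h$ questions asked together give an exponent of at most $1/2+O(1/h)$.

### 4.4. Triples on a circle: One batch and a linear rule

The last example uses points in convex position, as in Dasgupta's (2004) lower bound for active learning. A slack reveals more than a label, so we also arrange that the positive slacks that are easy to find do not depend on one coordinate of $w_0$.

**Proposition 7.** *For $h\ge4$ and $1\le m\le\ell$,*
$$\Delta^{\rm b}_{\rm lin}(\ell,m)\ge\frac1{400\sqrt{m\ell}}.$$
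*This holds even when the label is a function of $x$.*

*Proof.* We use three coordinates $x=(p,t)\in\mathbb R^2\times\mathbb R$ and set the others to zero. Take $N=2m$ equally spaced sites $p_1,\dots,p_N$ on the unit circle. At each site, label $(p_j,0)$ by $1$ and the two points $(p_j,\pm1)$ by $-1$. Let $P_0$ be uniform on these $3N$ examples. By convexity, every linear rule errs at least once at each site.

Some site $i$ receives no question with $P_0$-probability at least $1/2$. Put $\gamma=\sqrt{m/(2\ell)}$. For $s=\pm1$, obtain $P_s$ by multiplying the mass of $(p_i,s)$ by $1-\gamma$ and the mass of $(p_i,-s)$ by $1+\gamma$. Then
$$\mathbb E_0\frac{dP_0}{dP_s}=1+\frac{2\gamma^2}{3N(1-\gamma^2)}\le1+\frac1\ell.$$

Define $w_s$ by
$$(w_s,z)=1+2st-4\,\frac{1-(p_i,p)}{1-\cos(2\pi/N)}.$$
At site $i$, its only error is $(p_i,s)$. At every other site all three values are at most $-1$, so its only error is the midpoint. It thus errs on exactly one lightest point at every site, and is a best linear rule for $P_s$.

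Away from site $i$, the outer points have zero slack, and the slack at a midpoint does not depend on $s$. The two teachers therefore give the same answers with probability at least $1/2$.

Let $G_s(g)=0$ if the only error of $g$ at site $i$ is $(p_i,s)$, and let $G_s(g)=1$ otherwise. Then $G_++G_-\ge1$, and every linear rule has excess error at least $\gamma G_s(g)/(3N)$. Lemma 4 gives the lower bound
$$\frac{\gamma}{96em}\ge\frac1{400\sqrt{m\ell}}.\qquad∎$$

Loss at most $C/\ell$ consequently requires $m\ge\ell/(400C)^2$. Conversely, a batch containing all $\ell$ examples allows one to simulate the learner of Proposition 1. This completes Table 1.

## 5. Remarks on the results

**1. Deterministic labels.** Vapnik and Vashist state their bound for labels that are functions of $x$. Our upper bounds and Proposition 7 cover this case, while Propositions 5 and 6 use random labels. For $h\ge3$, Proposition 5 carries over to deterministic labels with $2h-4$ questions.

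Indeed, fix $\ell$ and take one of the finitely many problems $(P,w)$ in its proof, with $h-1$ parameters. Append an independent coordinate $t$ on which $w$ has zero weight. Give each of the values $0$ and $N+1$ probability $N^{-1/4}$, and spread the rest uniformly over $1,\dots,N$. Label the two endpoints above $x$ by $f_w(x)$. Label each interior point, once and for all, by an independent draw from $P(y\mid x)$.

A hyperplane that disagrees with $f_w$ above $x$ does so on an initial or final segment. It therefore loses conditional mass at least $N^{-1/4}$ at an endpoint. Since $f_w$ is a Bayes rule, Kolmogorov's inequality shows that the largest gain on the interior of such a segment is $O(N^{-1/2})$ in probability. Thus $w$ remains best with probability tending to one as $N\to\infty$.

With probability tending to one, the training and test examples also avoid endpoints and repetitions. A learner for the original problem can therefore generate the values of $t$ itself and simulate a learner for deterministic labels, changing the loss by $o(1)$. Letting $N\to\infty$ transfers the lower bound.

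**2. Scope.** The upper bounds use exact real values of the slacks, and we make no claim of computational efficiency. The threshold $2h-1$ concerns a strict budget and fixed $h$ as $\ell\to\infty$. Proposition 3 gives the bound that is optimal in both $h$ and $\ell$.

**3. Open questions.** We do not know whether $2h-1$ questions already give the full rate $1/\ell$. Two further gaps remain in Table 1: between $h^{3/2}$ and $h^2$ for one batch with an arbitrary rule, and between $h$ and $h^2$ for a sequential learner that must output a hyperplane.
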